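# How Many Semantic Attributes Does Hierarchical Similarity Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many binary classifiers are needed to compute the hierarchical image similarity of Deng, Berg and Fei-Fei, who use one classifier per category and a bilinear comparison function. We let an attribute be any set of categories, possibly chosen at random, assume exact attribute probabilities, and ask for expected absolute error $\epsilon$ on each pair of images. We determine the answer up to factors polylogarithmic in $1/\epsilon$, in the worst case over tree hierarchies with $D\ge2$ levels and any number of categories. With bilinear comparison it is $\min\{D/\epsilon,\epsilon^{-2}\}$, and the lower bound covers all inner product embeddings of the categories. With unrestricted comparison it is $\min\{\sqrt D/\epsilon,\epsilon^{-4/3}\}$, attained by a new scheme. Flat similarity needs only $O(1/\epsilon)$ attributes. Deep hierarchies therefore have an unavoidable polynomial cost, and bilinear comparison adds a second one.

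## 1. Introduction

This paper considers the size of a semantic index: how many attribute probabilities must be computed for each image in order to recover its similarity to any other image? Deng, Berg and Fei-Fei [8] describe an image by a vector $x$ of probabilities over $K$ categories. They compare two images by $x^TSy$, where the prior matrix $S$ comes from a category hierarchy. Training, storage and reranking all grow with the number of classifiers, which is $K$.

Their formulation allows any predicate to serve as an attribute. One could therefore train classifiers for a few unions of categories and adjust the comparison function. Standard sketches [2, 7] show that $O(\min\{D/\epsilon,\epsilon^{-2}\})$ random attributes give expected absolute error $\epsilon$ on a hierarchy with $D$ levels, whatever the value of $K$. We know of no earlier lower bound in this setting that exceeds order $1/\epsilon$.

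We show that **these sketches are nearly optimal among bilinear comparison functions.** We then give **a nonlinear comparison function that needs polynomially fewer attributes, and prove it nearly optimal among all comparison functions.** Table 1 lists the bounds. The new attributes are fixed before any image is seen, so their classifiers can still be trained in parallel.

| Comparison | Attributes that suffice | Attributes required |
|---|---|---|
| Bilinear | $O(\min\{D/\epsilon,\ \epsilon^{-2}\})$, from [2, 7] | $\Omega(\min\{D/(\epsilon\ell^4),\ \epsilon^{-2}/\ell^9\})$ |
| Arbitrary | $O(\min\{\sqrt D/\epsilon,\ \epsilon^{-4/3}\ell\})$ | $\Omega(\min\{\sqrt D/\epsilon,\ \epsilon^{-4/3}\}/\ell)$ |

*Table 1. Worst case over tree hierarchies with at most $D$ levels, for $D\ge2$, small $\epsilon$ and $\ell=\ln(1/\epsilon)$. The three bounds without a citation are the contributions of this paper.*

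The results concern representation. We assume exact attribute probabilities and do not model the difficulty of learning them. The hard hierarchies have exponentially many categories in their depth, and we claim no savings on any particular dataset.

## 2. Related Work

We discuss earlier work on compact label representations and on sketching, followed by the sources of our techniques.

Replacing one-vs-all classifiers by classifiers for sets of categories is the idea of output codes [9]. It was developed through compressed sensing [13] and through hashing of classes [16], with the aim of recovering labels. Closest to our goal, Barz and Denzler [5] embed categories in $K$ dimensions so that inner products equal the similarity of [8], and truncate the spectrum to reduce the dimension. Our bilinear lower bound applies to any such embedding.

For flat similarity, the Count-Min sketch [7] gives expected error $\epsilon$ with $O(1/\epsilon)$ counters, and it is our basic building block. Gopalan *et al.* [11] study the communication needed to estimate $x^TSy$ for general $S$. They obtain savings from interaction, which a precomputed representation cannot use. They also prove $\Omega(\epsilon^{-2})$ one-way bounds for matrices such as inner product modulo two. Bartal, Fandina and Larsen [4] show by counting that some Euclidean point sets need $\Omega(\epsilon^{-2})$ dimensions for average distortion $1+\epsilon$. Our bilinear bound concerns additive error and holds for an explicit tree.

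Our scheme combines a control variate with multilevel Monte Carlo [10, 12]. The role of adaptivity in integrating monotone functions was identified by Novak [17]. The first lower bound starts from a direct sum argument for information [3] and hides a sum of random signs, as in [18]. The second uses a second moment computation related to those for intersections of Markov chains [15], and ends with the usual trace bound on rank [1].

## 3. Exploiting Hierarchy with Few Attributes

As in [8], the categories are the leaves of a rooted tree and $S_{ij}=\xi(\pi(i,j))$. Here $\pi(i,j)$ is the lowest common ancestor, and $\xi$ takes values in $[0,1]$ and does not decrease toward the leaves. The number of *levels* is the number of distinct nonzero entries of $S$. For the height based similarity of [8], it is at most the height of the tree.

### 3.1. Encoding hierarchy in attributes

An attribute is a set $B$ of categories. Its probability for an image $x$ is $x(B)=\sum_{i\in B}x_i$.

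For $t\in(0,1]$, the *clusters at $t$* are the leaf sets of the highest nodes with $\xi\ge t$. They are disjoint, and $S_{ij}\ge t$ exactly when $i$ and $j$ share a cluster. Hence

$$x^TSy=\int_0^1f(t)\,dt,\qquad f(t)=\sum_{\text{clusters }C\text{ at }t}x(C)\,y(C).\tag{1}$$

The function $f$ is non-increasing with values in $[0,1]$.

A *probe of width $W$ at $t$* assigns the clusters at $t$ independently and uniformly to $W$ buckets. The categories in each bucket form one attribute. The value of the probe is $\sum_Bx(B)y(B)$, summed over the buckets, and it exceeds $f(t)$ by at most $1/W$ on average. Probing every level with width $\lceil1/\epsilon\rceil$ gives the standard $O(D/\epsilon)$ bound.

### 3.2. Comparing attribute probabilities

Unbiased estimates of $f$ with error $1/L$ at $L$ thresholds would have average noise $L^{-3/2}$ and cost about $L^2$ attributes. This suggests the exponent $4/3$, but there are two obstacles. The function $f$ can drop sharply between thresholds, at places that depend on the images, and probes are biased.

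We locate the drops using probes at many resolutions, from a few wide ones to many narrow ones. Since each probe overestimates a non-increasing function, their running minimum is a good pilot estimate of $f$. We correct the integral of the pilot at random thresholds, and reduce the bias with a few wider probes. The result is as follows. *Every hierarchy with at most $D$ levels has a scheme with expected error $\epsilon$ and $O(\min\{\sqrt D/\epsilon,\epsilon^{-4/3}\ell\})$ attributes (Theorem A.5).*

For retrieval from $n$ images, take the median of $O(\log(n/\delta))$ independent copies. For a fixed query, the Markov and Chernoff bounds show that all $n$ estimates are within $3\epsilon$ with probability at least $1-\delta$. For every $k$, the top $k$ results then have average similarity within $6\epsilon$ of the best possible.

## 4. Limits on the Number of Attributes

### 4.1. Arbitrary comparison

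*Some hierarchy with at most $D$ levels needs $\Omega(\min\{\sqrt D/\epsilon,\epsilon^{-4/3}\}/\ell)$ attributes, even if the query is a single category known to the comparison function (Theorem A.6).*

The hard image is a mixture of $n$ unrelated categories and $d$ categories that leave the path of the query at different depths. Each of the latter contributes one random sign to the similarity. Attribute probabilities are additive, so the unrelated categories mask these signs unless there are about $nd$ attributes. Masking each sign does not by itself mask their sum. For that step we split the sum into two martingales that run in opposite directions along the path.

### 4.2. Bilinear comparison

*Some hierarchy with at most $D$ levels needs $\Omega(\min\{D/(\epsilon\ell^4),\epsilon^{-2}/\ell^9\})$ attributes under bilinear comparison, even if each image has a single known category (Theorem A.8).* This is a bound on rank. It therefore also covers real valued embeddings, and different embeddings for queries and database images.

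The reason is a birthday paradox. If tree nodes are hashed to $m$ coordinates, two paths of length $d$ collide with probability about $d^2/m$, and a collision changes the similarity by $1/d$. A better embedding might try to concentrate collisions on a few pairs of paths. Lemma A.7 shows that this gains little. If two diverging paths interfere with sufficiently small probability $p$, then one can find $d^2/p$ nodes, up to logarithmic factors, that hardly interfere with each other. These nodes force high rank.

## 5. Conclusion

For exact probabilities and expected absolute error $\epsilon$, worst case deep hierarchies need about $\epsilon^{-4/3}$ attributes, and about $\epsilon^{-2}$ under the bilinear comparison used in [8]. The exact logarithmic factors remain open. So does the effect of classifier error, which may be larger for unions of unrelated categories.

## A. Proofs

Throughout, $\epsilon$ is below a small absolute constant, $\ell=\ln(1/\epsilon)$, and all implied constants are absolute. We write $\operatorname{lcp}$ for the length of the longest common prefix of two strings.

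**Definition A.1.** A *scheme* for $S$ with $m$ attributes and error $\epsilon$ is a random pair $(A,g)$, with $A\in\{0,1\}^{m\times K}$ and $g:\mathbb R^m\times\mathbb R^m\to\mathbb R$, such that

$$\mathbb E\,|g(Ax,Ay)-x^TSy|\le\epsilon$$

for all probability vectors $x,y$. It is *bilinear* if $g$ is always a bilinear form.

**Lemma A.2.** *Let $Z_{W,R}(t)$ be the minimum of $R$ independent probes of width $W$ at $t$. Then $Z_{W,R}(t)-f(t)$ is non-negative, has mean at most $1/W$, and exceeds $s>0$ with probability at most $(Ws)^{-R}$. For $R=3$, its second moment is at most $3/W^2$.*

*Proof.* This is the analysis of [7]. The excess of one probe is the sum of $x(C)y(C')$ over ordered pairs of distinct clusters that share a bucket. Each pair does so with probability $1/W$. Markov's inequality and independence give the tail bound. Finally, $\int_0^\infty2s\min\{1,(Ws)^{-3}\}\,ds=3/W^2$. □

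**Lemma A.3** (after [2, 7]). *Every hierarchy with at most $D$ levels has a bilinear scheme with error $\epsilon$ and $O(\min\{D/\epsilon,\epsilon^{-2}\})$ attributes.*

*Proof.* Let $t_1<t_2<\cdots$ be the nonzero values of $S$, and put $t_0=0$. Then $f$ is constant on each $(t_{i-1},t_i]$ and vanishes beyond the last value. So $\sum_i(t_i-t_{i-1})Z_{\lceil1/\epsilon\rceil,1}(t_i)$ has error at most $\epsilon$.

Alternatively, choose $t$ uniformly and assign the clusters at $t$ at random to two buckets $B,B'$. The product $(x(B)-x(B'))(y(B)-y(B'))$ lies in $[-1,1]$ and has mean $x^TSy$. Average $\lceil\epsilon^{-2}\rceil$ independent copies. □

**Lemma A.4.** *Let $0<\eta\le1/2$. From the probabilities of $O(\min\{D/\eta,\eta^{-2}\ln^3(1/\eta)\})$ random attributes, chosen independently of $x,y$, one can compute a step function $\hat f\ge f$ with $\mathbb E\int_0^1(\hat f-f)^2\le\eta^2$.*

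*Proof.* For the first bound, use $Z_{\lceil2/\eta\rceil,3}(t_i)$ on $(t_{i-1},t_i]$ and zero beyond the last value.

For the second, let $L\ge8$ be a power of two and $R=2\log_2L$. For each $W\in\{8,16,\dots,L\}$, put $h=W/L^2$ and compute $Z_{W,R}$ at $h,2h,\dots,1$. This takes $L^2R$ attributes for each $W$, and $O(L^2\log^2L)$ in total. Let $\hat f(t)$ be the minimum of $1$ and all values computed at thresholds at most $t$. Since $f$ is non-increasing, $\hat f\ge f$.

Extend $f$ by $1$ on $t\le0$, fix $W$, and let $t$ be uniform on $(0,1]$. Consider the last multiple of $h$ not exceeding $t$. Lemma A.2 at that threshold gives

$$\hat f(t)\le f(t-h)+2/W$$

except with probability $2^{-R}=L^{-2}$. If $t<h$, this inequality holds because $\hat f\le1$. Also, $f(t-h)-f(t)$ is non-negative with mean at most $h$, so it exceeds $2/W$ with probability at most $W^2/(2L^2)$. Therefore

$$\Pr\big(\hat f(t)-f(t)>4/W\big)\le W^2/L^2.$$

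The intervals $(4/W,8/W]$ cover $(4/L,1]$, so

$$\mathbb E\int_0^1(\hat f-f)^2\le\frac{16+64\log_2L}{L^2}.$$

A choice of $L=O(\eta^{-1}\sqrt{\ln(1/\eta)})$ makes this at most $\eta^2$. □

**Theorem A.5.** *Every hierarchy with at most $D$ levels has a scheme with error $\epsilon$ and $O(\min\{\sqrt D/\epsilon,\epsilon^{-4/3}\ell\})$ attributes.*

*Proof.* Let $\epsilon\le\eta\le1/2$ and take $\hat f$ from Lemma A.4. Put

$$W_j=4^j\lceil1/\eta\rceil,\qquad n_j=\lceil8^{-j}\eta^2/\epsilon^2\rceil,$$

and let $J\ge0$ be the least index with $W_J\ge1/\epsilon$. Write $Y_{-1}=\hat f$ and $Y_j=Z_{W_j,3}$ for $j\ge0$. Let $T_j$ be the average of $n_j$ copies of $Y_j(t)-Y_{j-1}(t)$. Each copy uses a fresh uniform $t$ and fresh probes, while $\hat f$ is shared. The estimate is

$$T=\int_0^1\hat f+\sum_{j=0}^JT_j.$$

All thresholds and buckets are drawn independently of the images.

Given $\hat f$, the means telescope to $\mathbb E\,Y_J(t)$. By (1) and Lemma A.2, this is within $\epsilon$ of $x^TSy$.

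For every $j\ge-1$ we have $Y_j\ge f$ and $\mathbb E(Y_j(t)-f(t))^2\le3\cdot16^{-j}\eta^2$. Hence $\mathbb E(Y_j(t)-Y_{j-1}(t))^2\le51\cdot16^{-j}\eta^2$ for $j\ge0$. The copies are independent given $\hat f$, so

$$\mathbb E\operatorname{Var}(T\mid\hat f)\le\sum_{j\ge0}51\cdot2^{-j}\epsilon^2=102\epsilon^2.$$

The error is thus at most $12\epsilon$.

Since $W_J\le4/\epsilon$, the corrections use at most $6\sum_jn_jW_j=O(\eta/\epsilon^2+W_J)=O(\eta/\epsilon^2)$ attributes. Take $\eta=\min\{\epsilon\sqrt D,\epsilon^{2/3}\ell\}$, add the cost of Lemma A.4, and rescale $\epsilon$ by $12$. □

**Theorem A.6.** *For every $D\ge2$ there is a hierarchy with at most $D$ levels for which every scheme with error $\epsilon$ has $\Omega(\min\{\sqrt D/\epsilon,\epsilon^{-4/3}\}/\ell)$ attributes. This holds even if $y$ is a single category and is given to $g$.*

*Proof.* Put

$$d=\min\{\lfloor D/2\rfloor,\lfloor(800\epsilon)^{-2/3}\rfloor\},\qquad n=\Big\lfloor\frac1{800\epsilon\sqrt d}\Big\rfloor\ge d,\qquad b=\lceil1/\epsilon\rceil.$$

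The categories are the strings of length $2d$ with odd positions in $\{1,\dots,b\}$ and even positions in $\{\pm1\}$. Let $S=\operatorname{lcp}/(2d)$.

*The images.* Choose a uniform category $Q$. For $w=1,\dots,d$, let $\rho_w$ be its first $2w-1$ symbols and $s_w$ its next symbol. Let $P_w$ consist of $\rho_w$ followed by fresh uniform symbols, the first of which is $z_w$. Let $B_1,\dots,B_n$ be independent uniform categories. Take $y$ concentrated on $Q$, and let $x$ be the empirical distribution of $B_1,\dots,B_n,P_1,\dots,P_d$.

Each of the identities $\operatorname{lcp}(B_i,Q)=0$ and $\operatorname{lcp}(P_w,Q)=2w-1+(1+s_wz_w)/2$ fails with probability at most $1/b$. Put $T=\sum_ws_wz_w$. Then $x^TSy$ equals a constant plus $T/(4d(n+d))$, up to expected absolute error $\epsilon$.

By averaging, fix an outcome $(A,g)$ with error at most $\epsilon$ on this distribution. Write $A_i$ for column $i$, and set

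$$U_w=\sum_{i=1}^nA_{B_i}+\sum_{v\le w}A_{P_v}.$$

Since $Ax=U_d/(n+d)$, some function $\hat T$ of $(U_d,Q)$ satisfies

$$\mathbb E|\hat T-T|\le8d(n+d)\epsilon\le\sqrt d/50.\tag{2}$$

*Information about single signs.* Define $\beta_w=\mathbb E[z_w\mid U_w,\rho_w]$. Given $\rho_w$, the sign $z_w$ is uniform. Pinsker's inequality therefore gives $\mathbb E\beta_w^2\le2I(z_w;U_w\mid\rho_w)$, with information in nats.

Let $V_w=A_{P_w}+\sum_iA_{B_i}$. Given $\rho_w$, the difference $U_w-V_w$ is independent of $(z_w,V_w)$. Thus $I(z_w;U_w\mid\rho_w)\le I(z_w;V_w\mid\rho_w)$.

Let $B_0$ be another independent uniform category and $V=\sum_{i=0}^nA_{B_i}$. Each pair $(P_w,V_w)$ has the law of $(B_0,V)$. So $I(z_w;V_w\mid\rho_w)$ is the information in $V$ about symbol $2w$ of $B_0$, given its earlier symbols. By the chain rule, these terms sum to at most $I(B_0;V)$. Independence and symmetry of the $B_i$ give $(n+1)I(B_0;V)\le H(V)\le m\ln(n+2)$. Hence

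$$\sum_w\mathbb E\beta_w^2\le\frac{2m\ln(n+2)}{n+1}.\tag{3}$$

*Two martingales.* Suppose that $\sum_w\mathbb E\beta_w^2\le d/48^2$. Write

$$T=T'+T'',\qquad T'=\sum_ws_w\beta_w,\qquad T''=\sum_ws_w(z_w-\beta_w).$$

The sign $s_w$ is independent of $(\beta_1,\dots,\beta_w,s_1,\dots,s_{w-1})$. The terms of $T'$ are therefore orthogonal, and $\mathbb E|T'|\le\sqrt d/48$.

For $T''$, let $\mathcal G_w$ be generated by $Q,U_w,P_{w+1},\dots,P_d$. Then $\mathcal G_d\subseteq\dots\subseteq\mathcal G_0$, and $z_w$ is $\mathcal G_{w-1}$-measurable. Given $\rho_w$, the pair $(z_w,U_w)$ is independent of $(Q,P_{w+1},\dots,P_d)$. Hence $\mathbb E[z_w\mid\mathcal G_w]=\beta_w$.

In the order $w=d,\dots,1$, the terms of $T''$ are thus martingale differences, each with conditional range at most $2$. It follows that $\mathbb E[T''\mid\mathcal G_d]=0$ and

$$\mathbb E(T'')^2=d-\sum_w\mathbb E\beta_w^2\ge d/2.$$

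The Azuma–Hoeffding bound $\Pr(|T''|\ge t)\le2e^{-t^2/(2d)}$ gives $\mathbb E(T'')^4\le16d^2$. By Hölder's inequality,

$$\mathbb E|T''|\ge\frac{(d/2)^{3/2}}{4d}\ge\frac{\sqrt d}{12}.$$

Since $\hat T=\mathbb E[\hat T-T''\mid\mathcal G_d]$, we have $\mathbb E|\hat T|\le\mathbb E|\hat T-T''|$, and so $\mathbb E|T''|\le2\,\mathbb E|\hat T-T''|$. Consequently

$$\mathbb E|\hat T-T|\ge\frac{\sqrt d}{24}-\frac{\sqrt d}{48}=\frac{\sqrt d}{48},$$

which contradicts (2).

The left side of (3) therefore exceeds $d/48^2$. This gives $m=\Omega(d(n+1)/\ln(n+2))=\Omega(\sqrt d/(\epsilon\ell))$. □

For the remaining proofs, consider the complete $b$-ary tree of depth $d=2^k$, with $k\ge1$. A *walk* from a node $u$ moves repeatedly to a uniformly random child. We identify it with the set of nodes it visits, excluding $u$.

**Lemma A.7.** *Let $\omega$ be a random symmetric non-negative function on pairs of nodes. For node sets $P,P'$, put*

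$$\kappa(P,P')=\min\Big\{1,\sum_{u\in P,\,v\in P'}\omega(u,v)\Big\}.$$

*Suppose that for each $t<d$, two independent walks $\sigma,\sigma'$ from a uniform node of depth $t$ to the leaves, all drawn independently of $\omega$, satisfy $\mathbb E\kappa(\sigma,\sigma')\le p$. Let $n\ge1$ be an integer with $(n+3k)p\le1/(240k^2)$, and put $N=nd^2$.*

*Then there are random nodes $v_1,\dots,v_N$, independent of $\omega$ and each uniform at some fixed positive depth, and a random set $\Lambda\subseteq\{1,\dots,N\}$, which may depend on $\omega$, such that*

$$\mathbb E|\Lambda|\ge\frac{3N}4,\qquad\mathbb E\sum_{\alpha\ne\beta\in\Lambda}\min\{1,\omega(v_\alpha,v_\beta)\}\le\frac N{120}.$$

*Proof.* Sums over pairs are over ordered pairs. We run $k$ rounds, and after round $s$ there are $N_s=n4^s$ *particles*. Particle $\alpha$ has a start node $u_\alpha$ and a set $R_\alpha$ of allowed nodes. The *state* consists of these data and $\omega$. Let $\sigma_\alpha$ denote a fresh walk of length $r_s=d/2^s$ from $u_\alpha$. Define

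$$e(\alpha,\beta)=\mathbb E[\kappa(\sigma_\alpha\cap R_\alpha,\sigma_\beta\cap R_\beta)\mid\text{state}],$$

$$e_s=\frac1{N_s}\sum_{\alpha\ne\beta}\mathbb E\,e(\alpha,\beta),\qquad w_s=\frac1{N_sr_s}\sum_\alpha\mathbb E|\sigma_\alpha\cap R_\alpha|.$$

Initially all particles start at the root and all nodes are allowed. Thus $e_0\le np$ and $w_0=1$. Put $\theta=1/(6k)$. Each round has two steps.

*Splitting.* Replace each particle $\alpha$ by two couples. A couple has an upper particle, starting at $u_\alpha$, and a lower particle, starting at the end of a fresh *lead-in* walk of length $r_s/2$ from $u_\alpha$. Start nodes therefore remain independent of $\omega$, and each is uniform at a fixed depth. Each of the four new particles $\gamma$ inherits the set $R^0_\gamma=R_\alpha$. This leaves the average allowed fraction equal to $w_s$.

Let $e^0$ denote $e$ for the new particles with these inherited sets. A new walk is distributed as one half of a walk of its parent. If $\gamma,\gamma'$ have distinct parents $\alpha,\beta$, then $\mathbb Ee^0(\gamma,\gamma')\le\mathbb Ee(\alpha,\beta)$, because $\kappa$ is monotone. If they are distinct children of $\alpha$, their walks are distributed as parts of two independent walks from $u_\alpha$, so $\mathbb Ee^0(\gamma,\gamma')\le p$. Counting pairs gives

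$$\frac1{N_{s+1}}\sum_{\gamma\ne\gamma'}\mathbb Ee^0(\gamma,\gamma')\le4e_s+3p.\tag{4}$$

*Pruning.* For a node $v$ that $\sigma_\gamma$ can visit, let $P_v$ be the walk from $u_\gamma$ to $v$. Let $R_\gamma$ consist of those such $v\in R^0_\gamma$ for which

$$\mathbb E_{\sigma_{\gamma'}}\kappa(P_v\cap R^0_\gamma,\ \sigma_{\gamma'}\cap R^0_{\gamma'})\le\theta\quad\text{for all }\gamma'\ne\gamma.$$

For any possible walk $\sigma$ of $\gamma$, apply this to the deepest node of $\sigma\cap R_\gamma$, if there is one. We obtain

$$\mathbb E_{\sigma_{\gamma'}}\kappa(\sigma\cap R_\gamma,\ \sigma_{\gamma'}\cap R_{\gamma'})\le\theta\quad\text{for all }\gamma'\ne\gamma.\tag{5}$$

If pruning removes a node of $\sigma$, then $\mathbb E_{\sigma_{\gamma'}}\kappa(\sigma\cap R^0_\gamma,\sigma_{\gamma'}\cap R^0_{\gamma'})>\theta$ for some $\gamma'$. By Markov's inequality, this has probability at most $\sum_{\gamma'\ne\gamma}e^0(\gamma,\gamma')/\theta$. So (4) gives

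$$w_{s+1}\ge w_s-(4e_s+3p)/\theta.\tag{6}$$

*Pruning removes the factor $4$ in (4).* Condition on the old state. Fix $\alpha\ne\beta$, a couple $(\alpha_1,\alpha_2)$ of $\alpha$ and a couple $(\beta_1,\beta_2)$ of $\beta$, with upper particles listed first. Let $X_1,X_1'$ be their lead-in walks, and let $X_2,X_2'$ be fresh walks of $\alpha_2,\beta_2$. Let $\mathcal F$ be generated by all lead-in walks of this round. It determines the new state.

For $i,j\in\{1,2\}$, put $y_{ij}=\kappa(X_i\cap R_\alpha,X_j'\cap R_\beta)$. The concatenations $X_1X_2$ and $X_1'X_2'$ are independent walks of $\alpha$ and $\beta$. Hence

$$e(\alpha,\beta)=\mathbb E\min\Big\{1,\sum_{i,j}y_{ij}\Big\}.$$

Define $z_{ij}\in[0,y_{ij}]$ by

$$z_{11}=y_{11},\qquad z_{22}=\kappa(X_2\cap R_{\alpha_2},X_2'\cap R_{\beta_2}),$$

$$z_{ij}=y_{ij}\cdot\frac{\theta}{\max\{\theta,\mathbb E[y_{ij}\mid\mathcal F]\}}\quad(i\ne j).$$

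We claim that $\mathbb Ee(\alpha_i,\beta_j)\le\mathbb Ez_{ij}$. For $(1,1)$ this holds because allowed sets only shrink. For $(2,2)$ it is an equality. For $(1,2)$, put $\phi(\sigma,X_1')=\mathbb E_{X_2'}\kappa(\sigma\cap R_\alpha,X_2'\cap R_\beta)$. By (5) and monotonicity,

$$e(\alpha_1,\beta_2)\le\mathbb E_{\sigma_{\alpha_1}}\min\{\theta,\phi(\sigma_{\alpha_1},X_1')\}.$$

The pair $(\sigma_{\alpha_1},X_1')$ has the law of $(X_1,X_1')$, and $\phi(X_1,X_1')=\mathbb E[y_{12}\mid\mathcal F]$. So the right side has mean $\mathbb Ez_{12}$. The case $(2,1)$ is symmetric.

Given $\mathcal F$, the variable $z_{11}$ is constant, $z_{12}$ depends only on $X_2'$, and $z_{21}$ depends only on $X_2$. The last two have conditional mean at most $\theta$. By (5), $z_{22}$ has conditional mean at most $\theta$ even when one of $X_2,X_2'$ is also fixed. The six products of two distinct $z_{ij}$ therefore have total mean at most $\theta(3\mathbb Ez_{11}+2\mathbb Ez_{12}+\mathbb Ez_{21})$.

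For numbers in $[0,1]$, we have $\min\{1,\sum z\}\ge1-\prod(1-z)$, and this is at least their sum minus their pairwise products. Hence

$$e(\alpha,\beta)\ge(1-3\theta)\sum_{i,j}\mathbb Ez_{ij}\ge(1-3\theta)\sum_{i,j}\mathbb Ee(\alpha_i,\beta_j).$$

Sum over the four choices of couples and over $\alpha\ne\beta$. Then add the $12N_s$ pairs with a common parent and divide by $N_{s+1}=4N_s$. This yields

$$e_{s+1}\le\frac{e_s}{1-3\theta}+3p.$$

*The last round.* Since $(1-3\theta)^k\ge1/2$, every $e_s$ is at most $2(n+3k)p\le1/(120k^2)$, and so is $3p$. By (6), $w_k\ge1-k\cdot6k\cdot5/(120k^2)=3/4$. Walks now have length one. Let $v_\alpha$ be the node of $\sigma_\alpha$, and take $\Lambda=\{\alpha:v_\alpha\in R_\alpha\}$. □

The last proof uses two classical results.

- *Auerbach's lemma* [14]. Every finite dimensional normed space has a basis of unit vectors in which each coordinate of any vector $v$ is at most $\|v\|$ in absolute value.
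- *Burkholder's inequality* [6]. Let $\Phi$ be a Hilbert space valued random variable, and let $\Delta_a\Phi$ be the successive differences of its conditional expectations along a filtration. For $1<q\le2$,

$$\mathbb E\Big(\sum_a\|\Delta_a\Phi\|^2\Big)^{q/2}\le(q-1)^{-q}\,\mathbb E\|\Phi\|^q.$$

A *depth $t$ pair* consists of two independent uniform leaves below a uniform node of depth $t$.

**Theorem A.8.** *There is an absolute constant $c>0$ with the following property. Let $b=\lceil1/\epsilon\rceil$, let $d$ be a power of two with $2\le d\le c/(\epsilon\ell^5)$, and let $S=\operatorname{lcp}/d$ on $\{1,\dots,b\}^d$. Let $M$ be a fixed or random real matrix of rank at most $m$. Suppose that for each $t=0,\dots,d$, a depth $t$ pair $(i,j)$ independent of $M$ satisfies $\mathbb E|M_{ij}-S_{ij}|\le\epsilon$. Then $m=\Omega(d/(\epsilon\ell^4))$.*

*Consequently, for every $D\ge2$ there is a hierarchy with at most $D$ levels for which every bilinear scheme with error $\epsilon$ has $\Omega(\min\{D/(\epsilon\ell^4),\epsilon^{-2}/\ell^9\})$ attributes.*

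*Proof.* For the consequence, take the largest admissible $d\le D$ and put $M_{ij}=g(A_i,A_j)$. For the main claim, we may assume $m\le\epsilon^{-2}$.

*Bounding the entries.* Norm the column space of $M$ by the mean absolute entry, and take an Auerbach basis $\phi_1,\phi_2,\dots$. Then $|M_{ij}|\le a_i\nu_j$, where $a_i=\sum_e|\phi_e(i)|$ and $\nu_j$ is the norm of column $j$. The average of $a_i$ is at most $m$. The hypothesis at $t=0$ gives $\mathbb E\nu_j\le2$ for uniform $j$.

Set to zero the rows with $a_i>m/\epsilon$ and the columns with $\nu_j>2/\epsilon$, and keep the name $M$. The rank does not increase. A depth $t$ pair has uniform marginals, so it is affected with probability at most $2\epsilon$. Thus $F=d(M-S)$ satisfies

$$|F_{ij}|\le d(2\epsilon^{-4}+1)\le\epsilon^{-6},\qquad\mathbb E|F_{ij}|\le3\epsilon d\ \text{ at every depth }t.\tag{7}$$

*Passing from leaves to nodes.* Let $\mu_u$ be the uniform distribution on the leaves below $u$. For a non-root node, put $\delta_u=\mu_u-\mu_{\operatorname{parent}(u)}$. Define

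$$G_0(u,v)=d\,\delta_u^TS\delta_v,\qquad H(u,v)=\delta_u^TF\delta_v,\qquad G=G_0+H.$$

Since $G(u,v)=d\,\delta_u^TM\delta_v$, the matrix $G$ has rank at most $m$.

If $u,v$ have different parents, then $G_0(u,v)=0$. To see this, assume by symmetry that the parent of $v$ is not an ancestor of the parent of $u$. Then $S\delta_u$ is constant on the leaves below the parent of $v$, and $\delta_v$ is supported there with sum zero.

Now let $u,v$ have the same parent. We have $dS=\sum_w\mathbf 1_w\mathbf 1_w^T$, where $w$ runs over non-root nodes and $\mathbf 1_w$ indicates the leaves below $w$. Nodes at smaller depth than $u$ contribute zero to $G_0(u,v)$. Those at the depth of $u$ contribute $\mathbf 1[u=v]-1/b$, and each further depth contributes $1/b$ times the previous one. Hence

$$1-1/b\le G_0(u,u)\le1,\qquad|G_0(u,v)|\le1/(b-1)\quad(u\ne v).$$

*Checking the hypothesis of Lemma A.7.* Put

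$$\omega(u,v)=G(u,v)^2+G(v,u)^2\le4G_0(u,v)^2+2H(u,v)^2+2H(v,u)^2.$$

Let $\sigma=(u_a)$ and $\sigma'=(u'_{a'})$ be independent walks from a uniform node of depth $t$, ending at leaves $i,j$. With probability $1-1/b$ their first steps differ, and then only $(u_1,u'_1)$ has a common parent. So the $G_0$ terms contribute at most $1/b+4/(b-1)^2=O(\epsilon)$ to $\mathbb E\kappa(\sigma,\sigma')$.

Condition on $M$ and the start node. Then $H(u_a,u'_{a'})=\Delta_a\Delta'_{a'}F_{ij}$, where $\Delta$ and $\Delta'$ are martingale differences along the two walks. Apply Burkholder's inequality along $\sigma$ to the vector $(\Delta'_{a'}F_{ij})_{a'}$, and then along $\sigma'$ to $F_{ij}$. Remove the conditioning, and write $\Sigma=\sum_{a,a'}H(u_a,u'_{a'})^2$. With $q=1+1/\ell$, the bounds (7) give

$$\mathbb E\min\{1,\Sigma\}\le\mathbb E\Sigma^{q/2}\le\ell^{2q}\,\mathbb E|F_{ij}|^q\le\ell^{2q}e^6\cdot3\epsilon d=O(\epsilon d\ell^2).$$

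The transposed terms obey the same bound. So the hypothesis holds with $p=C\epsilon d\ell^2$ for an absolute constant $C$.

Put $\tau=1/(960C\epsilon d\ell^4)$. Since $k=\log_2d\le2\ell$, we have $\tau p\le1/(240k^2)$. If $c$ is small enough, then $\tau\ge14\ell$, and $n=\lceil\tau/2\rceil$ satisfies $n+3k\le\tau$. Lemma A.7 therefore applies with

$$N=nd^2=\Omega\big(d/(\epsilon\ell^4)\big).$$

*Extracting a matrix of high rank.* Call $\alpha\in\Lambda$ *good* if

$$|G(v_\alpha,v_\alpha)-1|\le\tfrac12\qquad\text{and}\qquad\sum_{\beta\in\Lambda\setminus\{\alpha\}}\min\{1,\omega(v_\alpha,v_\beta)\}<1.$$

Expanding $H(v_\alpha,v_\alpha)$ gives four terms. Up to sign, each is a conditional mean of $F_{ij}$ for a pair at the depth of $v_\alpha$ or of its parent. By (7), $\mathbb E|H(v_\alpha,v_\alpha)|\le12\epsilon d$. The first condition can fail only if $|H(v_\alpha,v_\alpha)|>1/4$, which has probability at most $48\epsilon d\le1/10$. By Lemma A.7, the second condition fails for at most $N/120$ members of $\Lambda$ in expectation.

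Some outcome therefore has $r\ge(3/4-1/10-1/120)N\ge N/2$ good indices. Let $\Gamma$ be the matrix $(G(v_\alpha,v_\beta))$ on these indices. It has rank at most $m$ and trace at least $r/2$. Each row has squared length at most $9/4+1$. The inequality $(\operatorname{tr}\Gamma)^2\le\operatorname{rank}(\Gamma)\,\|\Gamma\|_F^2$ now gives $m\ge r/13\ge N/26$. □
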